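\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\al\alpha
\newcommand\ep\varepsilon
\newcommand\la\lambda
\newcommand\La\Lambda
\newcommand\Om\Omega
\newcommand\db{\bar\partial}
\newcommand\wt\widetilde
\newcommand\hD{\widehat D}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\newtheorem{problem}[prop]{Problem}

\title[Infinite Patterson sequences]{Infinite Patterson sequences for analytic and Gegenbauer perturbations of a Chebyshev weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

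\begin{document}
\begin{abstract}
A Patterson extension of a quadrature rule with $n$ nodes keeps these nodes, adds $n+1$ new ones, and is exact in degree $3n+1$. The new nodes solve a generalized eigenvalue problem whose solutions need not be real. We prove that for the Gegenbauer weight $(1-x^2)^{\la-1/2}$ with $\la<1$ sufficiently close to $1$, every Gaussian rule can be extended in this way infinitely often, with all nodes in $(-1,1)$ and all coefficients positive. The same holds for $\sqrt{1-x^2}\,h(x)$ with $h$ positive and analytic on $[-1,1]$, if the initial Gaussian rule has sufficiently many nodes. To our knowledge, infinite sequences of this kind were previously known only for weights of Bernstein--Szeg\H{o} type. The Legendre case $\la=1/2$ remains open.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $w$ be a weight function on $I=[-1,1]$. The Gaussian rule with $n$ nodes integrates every polynomial of degree $\leq 2n-1$ exactly against $w$. If it is not accurate enough for a given integrand, one would like to pass to a larger rule that uses the function values already computed. This leads to quadrature rules with prescribed nodes.

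\begin{df}
A \textbf{quadrature rule} of degree $m$ for $w$ consists of distinct real nodes $x_1,\dots,x_n$ and real coefficients $\mu_1,\dots,\mu_n$ such that
\[
\int_I p\,w\,dx \ = \ \sum_{j=1}^n\mu_j\,p(x_j)\qquad\text{for all polynomials $p$ of degree $\leq m$.}
\]
We call it \textbf{positive} if all $\mu_j>0$ and all $x_j\in(-1,1)$. A \textbf{Patterson extension} of this rule is a rule of degree $3n+1$ with $2n+1$ nodes that include $x_1,\dots,x_n$. A \textbf{Patterson sequence} is a sequence of positive rules, each of which is a Patterson extension of the preceding one.
\end{df}

An extension has $3n+2$ free parameters and must match $3n+2$ moments. Finding it is thus an instance of the minimal problem with prescribed nodes posed by Blekherman, Kummer, Riener, Schweighofer and Vinzant \cite[\S4]{bkrsv}. If $G=\prod_j(x-x_j)$, the new nodes must solve the generalized eigenvalue problem
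\begin{equation}\label{eq:pencil}
\det(zH_0-H_1)=0,\qquad\text{where}\qquad H_k=\Big(\int_I x^{i+j+k}\,G\,w\,dx\Big)_{0\leq i,j\leq n}.
\end{equation}
For one prescribed node, it is shown in \cite{bkrsv} that the corresponding pencil contains a definite matrix and always yields a rule with positive coefficients, possibly with a node at infinity. An example there shows that two prescribed nodes can already give non-real eigenvalues. Nailwal and Zalar \cite{nz} found a criterion that decides any single instance of the problem. A Patterson sequence requires solving infinitely many instances, each determined by the solution of the one before, with no parameter left to choose.

The first extension of a Gaussian rule is the Gauss--Kronrod rule, and it is well studied \cite{not}. For the Gegenbauer weight $(1-x^2)^{\la-1/2}$ with $0<\la\leq1$ it is positive, by theorems of Szeg\H{o} \cite{sze} and Monegato \cite{mon}. It is also positive for large $n$ if $w/\sqrt{1-x^2}$ is positive and smooth \cite{pe2}, whereas it fails to exist for $\la>3$ and large $n$ \cite{pp}.

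Patterson \cite{pat} proposed in 1968 to repeat the extension, and the resulting rules are a standard tool in adaptive and sparse grid integration. Their existence is established by computing them one at a time (see \textit{e.g.}~\cite{rek,mp,kkn}). For $\la=1$ the Gaussian rules are themselves nested. More generally, Peherstorfer \cite{pe1} constructed repeated extensions for the Bernstein--Szeg\H{o} weights, in which $\sqrt{1-x^2}$ is divided by a polynomial and everything is explicit. We know of no other type of weight for which an infinite Patterson sequence has been shown to exist.

\begin{thm}\label{thm:main}
The Gaussian rule with $n$ nodes for $w$ is the first member of an infinite Patterson sequence in each of the following cases.
\begin{itemize}
\item[(a)] $w=\sqrt{1-x^2}\,h$, where $h$ is positive on $I$ and holomorphic in a neighborhood of $I$, and $n\geq n_0(h)$.
\item[(b)] $w=(1-x^2)^{\la-1/2}$, where $1-\ep_0<\la<1$, and $n\geq1$ is arbitrary. Here $\ep_0>0$ is an absolute constant.
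\end{itemize}
Moreover, each extension is unique, and its new nodes strictly interlace the old ones.
\end{thm}

The constant $\ep_0$ comes from a compactness argument and is not explicit. Part (b) does not follow by continuity from $\la=1$, since that controls only finitely many steps for any fixed $\la$. In fact the rules move away from the Gaussian ones, whose largest node has distance of order $n^{-2}$ from $1$.

\begin{thm}\label{thm:edge}
In Theorem~\ref{thm:main}(b), let $n_k$ be the number of nodes of the $k$th rule and let $y_k$ be its largest node. Every limit point of $-\log(1-y_k)/\log n_k$ equals
\[
2+2\log_2(4/3)\,(1-\la)+o(1-\la)\qquad\text{as }\la\uparrow1,
\]
uniformly in the initial rule.
\end{thm}

We write each rule as the Gaussian rule of $w/Z$ for a polynomial $Z$, as is done for rational Gaussian quadrature \cite{gau}. For $\la=1$ the Patterson step is $Z\mapsto Z^2$, which is the mechanism behind \cite{pe1}. In Section~\ref{sec:system} we describe the deviation from squaring by a linear $\db$-system, in the spirit of the method of McLaughlin and Miller \cite{mm}. For analytic weights the error is squared at each step, which gives Theorem~\ref{thm:main}(a) in Section~\ref{sec:analytic}. For Gegenbauer weights the endpoints create a new error of the same size at every step. It stays under control as long as $Z$ is smallest at the endpoints, and in Section~\ref{sec:gegenbauer} we show that this property is inherited. Section~\ref{sec:edge} contains the proof of Theorem~\ref{thm:edge} and an open problem.

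\section{Extensions from a Linear System}\label{sec:system}

Let $w=\sqrt{1-x^2}\,h$, where either $h$ is as in Theorem~\ref{thm:main}(a) or $h=(1-x^2)^{-\ep}$ with $0<\ep\leq1/10$. Put $\Om=\C\setminus I$ and write
\[
z=\cos\theta,\qquad \sqrt{z^2-1}=-i\sin\theta,\qquad \im\theta\geq0 .
\]
Real values of $\theta$ describe the two sides of $I$, and a statement ``on $I$'' refers to both sides. Since $w$ is H\"older continuous and vanishes at $\pm1$, the Cauchy transforms below are continuous up to $I$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{df}
A \textbf{pair} $(n,Z)$ consists of an integer $n\geq1$ and a real polynomial $Z$ that is positive on $I$ and satisfies $2\deg Z\leq n-1$. We let $G$ be an orthogonal polynomial of degree $n$ for $w/Z$ and put
\[
Q(z)=\int_I\frac{Gw}{z-x}\,dx,\qquad M(z)=\int_I\frac{G^2w/Z}{z-x}\,dx,\qquad P=\frac ZQ .
\]
We define $D$ by
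\begin{equation}\label{eq:D}
\frac1D \ = \ \frac QP+2\pi\sqrt{z^2-1}\,hM .
\end{equation}
\end{df}

Take the Gaussian rule of $w/Z$, whose nodes $x_j$ are the roots of $G$, and multiply its coefficients by $Z(x_j)$. This gives a positive rule for $w$ of degree $2n-1-\deg Z$, which we call the rule of the pair. The rule of $(n,1)$ is the Gaussian rule of $w$.

We say that a pair $(2n+1,\wt Z)$ \textbf{extends} $(n,Z)$ if $G$ divides $\wt G$. Tildes always refer to the second pair. Its rule has degree at least $(4n+1)-n$, so it is a positive Patterson extension. Our task is therefore to extend pairs.

\begin{lem}\label{lem:basic}
We have $M=G/P$. The function $P$ is holomorphic in $\Om$, continuous and without zeros up to $I$, and has a pole of order $n+1$ at $\infty$. The function $1/D$ continues holomorphically across $I$ to the domain of $h$. On $I$ we have
\begin{equation}\label{eq:boundary}
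D>0,\qquad QD=\overline P,\qquad |P|^2=ZD .
\end{equation}
\end{lem}

\begin{proof}
The difference quotients of $Z$ and of $G$ have degree $<n$. By orthogonality, $Q/Z$ is therefore the Cauchy transform of $Gw/Z$, and $GQ/Z=M$. Being the Cauchy transform of a positive weight, $M$ has no zeros in $\Om\cup\{\pm1\}$ and has a simple zero at $\infty$. On $(-1,1)$ the imaginary part of $Q$ is $\mp\pi Gw$, which vanishes only at the nodes. There the rule of the pair gives
\begin{equation}\label{eq:Qnode}
Q(x_j)=-\mu_jG'(x_j)\neq0 .
\end{equation}
This proves the claims about $P$. On $I$ we have $Q+2\pi\sqrt{z^2-1}\,hG=\overline Q$, so $1/D=|Q|^2/Z$ on both sides. This gives \eqref{eq:boundary}, and Morera's theorem gives the continuation.
\end{proof}

Call a function \textbf{real} if $f(\bar z)=\overline{f(z)}$. We will use two auxiliary real functions on $\C$.
\begin{itemize}
\item The function $\hD$ is continuous, locally Lipschitz off $\pm1$, equal to $D$ near $(-1,1)$, and $O(|z|)$ at $\infty$.
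\item The function $\chi\colon\C\to[0,1]$ is smooth and equal to $1$ near $I$. Its support is compact and contains no zero of $Z$.
\end{itemize}
Consider the following linear system for $u$ and $v$, in the sense of distributions:
\begin{equation}\label{eq:system}
\db u=-(1-\chi)\frac{S}{P^2}\,\db\hD-\frac{v}{ZP}\,\db\chi,\qquad
\db v=-SQ\,\db\hD,\qquad S:=Zu-(1-\chi)\frac vP .
\end{equation}
For the estimates later on, note that
\begin{equation}\label{eq:coeff}
SQ=ZQ\,u-(1-\chi)\frac QP\,v\qquad\text{and}\qquad \frac S{P^2}=\frac QP\,u-(1-\chi)\frac v{P^3}.
\end{equation}

\begin{prop}\label{prop:ext}
Let $u,v$ be continuous real solutions of \eqref{eq:system} with $u\to1$ and $v=O(1/z)$ at $\infty$. Suppose that
\begin{equation}\label{eq:small}
|u-1|+|v/(ZP)|<1\qquad\text{on }I .
\end{equation}
Then $(n,Z)$ is extended by a pair $(2n+1,\wt Z)$ with
\begin{equation}\label{eq:new}
\wt G=EG,\qquad E=\frac{v+S(P+Q\hD)}Z,\qquad P\wt Q=v+SQ\hD .
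\end{equation}
Its rule is the only Patterson extension of the rule of $(n,Z)$, and the roots of $E$ and $G$ strictly interlace. The function $B=\wt P/P^2$ is holomorphic without zeros in $\Om\cup\{\infty\}$, and
\begin{equation}\label{eq:B}
\wt Z\wt Q=B\,(P\wt Q)^2,\qquad \frac{\wt Z}{Z^2}=B\,\frac{P\wt Q}{ZQ},\qquad
|B|=\frac{\wt D}D\,\Big|u+\frac v{Z\overline P}\Big|\ \text{ on }I .
\end{equation}
\end{prop}

\begin{proof}
The system and $Z=PQ$ give $\db S=0$. As $S=O(|Z|)$ at $\infty$, it is a polynomial. The numerator of $E$ is holomorphic in $\Om$ by the second equation. It is continuous across $I$, where $P+QD=P+\overline P$, so it is entire. Where $\chi=0$, we have $E=Pu+S\hD/P$. Hence $E$ has no poles and is a real polynomial of degree $n+1$.

Put $\wt Q=EQ-S=(v+SQ\hD)/P$. The bound on $\deg Z$ gives $ZQ=Z^2/P=O(z^{-2})$, so $\wt Q=O(z^{-n-2})$. Comparing jumps across $I$ shows that $\wt Q$ is the Cauchy transform of $EGw$. On $I$ we have $S=Zu$, and thus
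\begin{equation}\label{eq:square}
\wt Q=Q^2D\,\Big(u+\frac v{Z\overline P}\Big).
\end{equation}
The last factor has positive real part by \eqref{eq:small}. Since $Q$ has $n+1$ zeros in $\Om\cup\{\infty\}$, the argument principle shows that $\wt Q$ has $2n+2$. At most $n$ of them are finite. Let $\wt Z$ be a real polynomial, positive on $I$, with exactly these finite zeros. Then $\wt Q/\wt Z$ is the Cauchy transform of $EGw/\wt Z$, and it is $O(z^{-2n-2})$. This says that $EG$ is an orthogonal polynomial of degree $2n+1$ for $w/\wt Z$. The statements about $B$ follow from Lemma~\ref{lem:basic} and \eqref{eq:square}.

At the old nodes and at $\pm1$, the value of $P$ is real and $E=2P(u+v/(2ZP))$ has the sign of $Q$. These $n+2$ signs alternate, by \eqref{eq:Qnode} and because $\pm M(\pm1)>0$. This proves the interlacing.

Finally, evaluate the matrix $H_0$ in \eqref{eq:pencil} by the new rule. This shows that it is congruent, by the Vandermonde matrix of the new nodes, to an invertible diagonal matrix. So only one monic polynomial of degree $n+1$ is orthogonal to all lower degrees with respect to $Gw$. The new nodes of any Patterson extension are the roots of such a polynomial, and the nodes determine the coefficients.
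\end{proof}

\begin{ex}[Chebyshev weight]
For $h=1$ the function $1/D$ is entire and bounded, hence constant. With $\hD=D$, the system is solved by $u=1$ and $v=0$. Then $\wt Q=DQ^2$ and $\wt Z=Z^2$. For $Z=1$ this is the fact that the nodes $\cos(j\pi/(n+1))$ are among the nodes $\cos(j\pi/(2n+2))$. \hfill$\diamond$
\end{ex}

To solve \eqref{eq:system} in general, we apply the right inverse $f\mapsto\frac1\pi\iint f(\zeta)(z-\zeta)^{-1}dA(\zeta)$ of $\db$ to its two right-hand sides. This defines a linear operator $L=(L_1,L_2)$ that preserves real functions. We will solve
\begin{equation}\label{eq:fixed}
(u,v)=(1,0)+L(u,v)
\end{equation}
by a Neumann series.

\section{Analytic Weights}\label{sec:analytic}

In this section we prove Theorem~\ref{thm:main}(a). Choose $a>0$ such that $h$ is holomorphic and has no zeros on the filled ellipse $\im\theta\leq4a$. Constants depend only on $h$ and $a$. Put
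\[
\La=\{\im\theta\leq a\},\qquad \Sigma=\{\im\theta\geq2a\},\qquad
\eta=\frac{\sup_\Sigma|ZQ|}{\inf_\La|ZQ|}\in(0,\infty].
\]
The number $\eta$ does not depend on the scaling of $G$ and $Z$. We always scale so that $2\pi\int_IG^2w/Z\,dx=1$, and then put $\beta=\sup_\Sigma|Q/P|$.

\begin{lem}\label{lem:Dan}
For every pair we have $|1/(hD)-1|\leq C\beta$ on $\im\theta\leq3a$.
\end{lem}

\begin{proof}
Divide \eqref{eq:D} by $h$ and apply Cauchy's formula on the ellipse $\im\theta=4a$. The first term contributes $O(\beta)$. The second is holomorphic in $\Om\cup\{\infty\}$, so it contributes its value at $\infty$, which is $1$.
\end{proof}

\begin{lem}\label{lem:quadratic}
Every pair with sufficiently small $\eta$ has an extension as in Proposition~\ref{prop:ext}, and $\wt\eta\leq C\eta^2$.
\end{lem}

\begin{proof}
Replacing $(G,Z)$ by $(cG,c^2Z)$, we may assume that $\inf_\La|ZQ|=1$. On $I$ we have $|P|^3=D^2|ZQ|$. Lemma~\ref{lem:Dan} and the maximum principle give $|P|^{-3}\leq C(1+\beta)^2$ in $\Om$. Since $(Q/P)^2=ZQ/P^3$, it follows that $\beta^2\leq C\eta(1+\beta)^2$. For small $\eta$ we conclude that $\beta\leq C\sqrt\eta$, and so $|D|\asymp1$ on $\im\theta\leq3a$. By the maximum principle, $1/P$ and $Q/P$ are bounded by a constant in $\Om$. The same then holds for $1/(ZP)=(Q/P)/(ZQ)$ on $\La$.

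Take a fixed $\chi$ supported in $\La$. Let $\hD$ be the product of $D$ with a fixed real cutoff function that is $1$ for $\im\theta\leq2a$ and $0$ for $\im\theta\geq3a$. Then $\db\hD$ is bounded and supported in a fixed compact subset of $\Sigma$. In the supremum norm, \eqref{eq:coeff} gives
\[
\|L_1(u,v)\|\leq C(\sqrt\eta\,\|u\|+\|v\|),\qquad \|L_2(u,v)\|\leq C(\eta\|u\|+\sqrt\eta\,\|v\|).
\]
Thus $L$ has norm $O(\sqrt\eta)$ with respect to $\|u\|+\eta^{-1/2}\|v\|$. So \eqref{eq:fixed} has a solution with $u=1+O(\sqrt\eta)$ and $v=O(\eta)$, and Proposition~\ref{prop:ext} applies. By \eqref{eq:coeff} and \eqref{eq:new},
\begin{equation}\label{eq:PQ}
|P\wt Q|\leq C\eta\ \text{ on }\Sigma\qquad\text{and}\qquad |P\wt Q|\geq c>0\ \text{ on }\La .
\end{equation}

Scale $\wt Z$ according to our convention. Lemma~\ref{lem:Dan} for the new pair and \eqref{eq:B} give $|B|^{-1}\leq C(1+\wt\beta)$ on $I$, hence in $\Om$. Since $\wt Q/\wt P=P\wt Q/(BP^3)$, we get $\wt\beta\leq C\eta(1+\wt\beta)$. So $\wt\beta$ is small, $\wt D\asymp1$ on $I$, and $|B|\asymp1$ in $\Om$. The claim now follows from \eqref{eq:PQ} and $\wt Z\wt Q=B(P\wt Q)^2$.
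\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For the pair $(n,1)$, the function $Q/P=Q^2$ has modulus $1/D$ on $I$. Its only zero is at $\infty$ and has order $2n+2$. Hence $\beta\leq Ce^{-4a(n+1)}(1+\beta)$. For large $n$ it follows that $D\asymp1$ on $I$, and then $|Q|\asymp e^{-(n+1)\im\theta}$. Thus $\eta\leq Ce^{-a(n+1)}$. Once this is small enough, Lemma~\ref{lem:quadratic} gives an extension with $\wt\eta\leq\eta$, and can be applied indefinitely.
\end{proof}

\section{Gegenbauer Weights}\label{sec:gegenbauer}

In this section we prove Theorem~\ref{thm:main}(b). Put $\ep=1-\la$ and $\al=\frac12-\ep$, so that $w=(1-x^2)^\al$. The function $h=(1-z^2)^{-\ep}$ is holomorphic off the rays $\pm[1,\infty)$.

All pairs now have even $Z$ and are scaled so that $Z(1)=Q(1)=1$. Then $P(1)=D(1)=1$ and $G(1)=M(1)>0$. Constants are independent of $\ep$ and of the pair. Given a number $N\geq1$, which will measure the density of the nodes near $\pm1$, we write
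\[
\xi=N^2(z^2-1),\qquad \rho=1+|\xi|^{1/2}=1+N|\sin\theta|,\qquad \Sigma=\{z:\re\xi>0\}.
\]
The set $\Sigma$ does not depend on $N$. For $\theta,\theta'$ with imaginary parts at most $1/N$ in modulus,
\begin{equation}\label{eq:slow}
\rho(\theta')\leq\rho(\theta)\,(1+2N|\theta-\theta'|).
\end{equation}

We begin with an integral formula for $D$. For $Z=1$, the function $1/D=|Q|^2$ on $I$ is the subject of Durand's Nicholson-type integrals \cite{dur}.

\begin{lem}\label{lem:Dgeg}
For $x>1$ and $\tau=N^2(x^2-1)$, put
\[
r(\tau)=\frac{Q(x)}{2\pi(x^2-1)^\al G(x)},\qquad \kappa(\tau)=\arg\big(e^{i\pi\ep}+r(\tau)\big)\in(0,\pi).
\]
Then $D$ is a holomorphic function of $\xi\in\C\setminus[0,\infty)$, and
\begin{equation}\label{eq:logD}
\log D=\frac1\pi\int_0^\infty\kappa(\tau)\Big(\frac1\tau-\frac1{\tau-\xi}\Big)d\tau .
\end{equation}
In particular $D\geq1$ on $I$, and $|P|\geq1$ and $|Q/P|\leq1$ in $\Om$.

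Suppose in addition that $b^{-1}\leq N^{-2\al}G(1)\leq b$ and that $|Q|\leq b$ on $(1,\infty)$. Then, with constants depending only on $b$, we have $\kappa\leq C\ep\min(1,\tau^{1/3})$, and for $\re\xi\leq0$
\begin{equation}\label{eq:Dest}
\log D=2\ep\log\rho+O(\ep),\qquad |\xi\,\partial_\xi\log D|\leq C\ep\min(1,|\xi|^{1/3}).
\end{equation}
\end{lem}

\begin{proof}
Let $f$ be the Cauchy transform of $w$ and let $R=\sum_j\mu_j/(z-x_j)$. Exactness of the rule gives $Q/G=f-R$. So \eqref{eq:D} reads
\[
1/D=M\cdot(F-R),\qquad F=f+2\pi\sqrt{z^2-1}\,h .
\]
The boundary values of $\im F$ from above are $\pi w$ on $I$ and $2\pi(x^2-1)^\al\sin\pi\ep$ on the rest of $\R$. Also $F=O(|z|^{2\al})$ with $2\al<1$. By the Phragm\'en--Lindel\"of principle, $\im F\geq0$ in the upper half-plane. There $\im R<0$ and $\im M<0$. Hence $1/D$ has no zeros and $|\arg D|<\pi$. As a function of $\xi$, the even function $D$ is positive for $\xi<0$ and has argument $-\kappa(\tau)$ at $\tau+i0$.

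For $x>1$ we have $R(x)\leq R(1)$ and
\[
f(1)-f(x)\leq2^\al\int_0^\infty\frac{(x-1)s^{\al-1}}{x-1+s}\,ds\leq\frac{\pi(x^2-1)^\al}{\cos\pi\ep}.
\]
Since $f(1)-R(1)=1/G(1)$, this gives
\begin{equation}\label{eq:rlower}
r\geq\frac{\tau^{-\al}}{2\pi N^{-2\al}G(1)}-\frac1{2\cos\pi\ep}.
\end{equation}
Thus $\kappa=O(\tau^\al)$ as $\tau\to0$. The Poisson formula for $\arg D$, together with $D(1)=1$, now gives \eqref{eq:logD}. Its integrand is positive for $\xi<0$, so $D\geq1$ on $I$. The bound on $Q/P$ follows from \eqref{eq:boundary} and the maximum principle. So does the bound on $P$, provided that $Z\geq1$ on $I$. We assert and use $|P|\geq1$ only under this condition, which is part of Definition~\ref{df:adm} below.

Under the additional assumptions, \eqref{eq:rlower} gives $\cos\pi\ep+r\geq c(1+\tau^{-\al})$. Moreover $|r|\leq C\tau^{-\al}$, because $G$ increases on $[1,\infty)$. Hence
\[
|\kappa-\pi\ep\mathbf 1_{\tau>1}|\leq C\ep\min(\tau^{\al},\tau^{-\al}).
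\]
In \eqref{eq:logD}, the term $\pi\ep\mathbf 1_{\tau>1}$ contributes $\ep\log(1-\xi)$. The rest is $O(\ep)$, as the kernel is at most $1/\tau$ in modulus for $\re\xi\leq0$. Differentiating \eqref{eq:logD} and using $\al>1/3$ gives the second estimate.
\end{proof}

Next we describe the properties that will pass from each pair to its extension. For a smooth function $\Phi=\sum_{j\geq0}\Phi_j\cos j\theta$ with $\Phi(0)=0$, put $\Phi^+=\frac12\sum_{j\geq1}\Phi_j(e^{ij\theta}-1)$. Then
\begin{equation}\label{eq:plus}
\Phi^+(\theta)+\Phi^+(-\theta)=\Phi(\theta),\qquad i(\Phi^+)'(0)=\frac1{2\pi}\int_\R\frac{\Phi(\theta)}{\theta^2}\,d\theta .
\end{equation}
To a pair we attach
\[
g(\theta)=-i(n+1)\theta+(\log Z)^+(\theta)\qquad\text{and}\qquad N=ig'(0),
\]
and from now on $\xi$ and $\rho$ refer to this $N$. Let $K$ be twice the supremum of $\rho^{3/2}e^{-N\im\theta}$ over all $N\geq3$ and $z\in\Sigma$. It is finite, since $|\sin\theta|\leq\sqrt2\sinh(\im\theta)$ on $\Sigma$.

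\begin{df}\label{df:adm}
A pair with $n\geq2$ is \textbf{admissible} if
\begin{itemize}
\item[(i)] $Z\geq1$ on $I$, so that $N\geq n+1\geq3$;
\item[(ii)] $g$ is holomorphic and $|g'+iN|\leq\sqrt\ep\,N\log\rho$ for $|\im\theta|\leq1/N$;
\item[(iii)] $1/10\leq N^{-2\al}G(1)\leq1$;
\item[(iv)] $|ZQ|\leq K\rho^{-3/2}$ on $\Sigma$.
\end{itemize}
\end{df}

\begin{lem}\label{lem:start}
For sufficiently small $\ep$, all pairs $(n,1)$ with $n\geq2$ are admissible.
\end{lem}

\begin{proof}
Here $N=n+1$, and (i) and (ii) are trivial. We have $|Q|\leq1$ on $I$, and $Q$ vanishes to order $N$ at $\infty$. So $|Q|\leq e^{-N\im\theta}$, which gives (iv). Rodrigues' formula and $n$ integrations by parts give
\[
\frac{Q(1)}{G(1)}=4^\al\,\Gamma(\al)\Gamma(\al+1)\frac{\Gamma(N)}{\Gamma(N+2\al)} .
\]
By the logarithmic convexity of $\Gamma$, the quotient $\Gamma(N+2\al)/(N^{2\al}\Gamma(N))$ lies between $2^{-2\ep}$ and $1$. Hence $N^{-2\al}G(1)\to1/\pi$ as $\ep\to0$, uniformly in $n$.
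\end{proof}

Let $\La=\{\im\theta\leq1/N\}$. Let $\chi$ be a fixed smooth function of $N\im\theta$ that is $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put
\[
m(z)=\frac{\min(1,|\xi|^{1/3})}{d(z)},\qquad d(z)=\min(|z-1|,|z+1|).
\]

\begin{lem}\label{lem:integrals}
For all $N\geq1$ and $z\in\C$,
\[
\iint\frac{m\rho^{-1/2}+|\db\chi|\rho^{-3/4}}{|\zeta-z|}\,dA(\zeta)\leq C,\qquad
\iint\frac{m\rho^{-5/4}}{|\zeta-z|}\,dA(\zeta)\leq\frac C{\rho(z)} .
\]
Both integrals tend to $0$ as $z\to\infty$. If $N^2|z-1|$ stays bounded, then their parts over $N^2|\zeta-1|\geq T$ tend to $0$ as $T,N\to\infty$.
\end{lem}

\begin{proof}
On a dyadic shell $d(\zeta)\asymp s$ we have $|\xi|\asymp N^2s(1+s)$ and $\rho\asymp\rho_s:=1+N\sqrt{s(1+s)}$. The contribution of $m\rho^{-p}$ from this shell is at most
\[
C\min(1,|\xi|^{1/3})\,\rho_s^{-p}\min(1,s/d(z)).
\]
For $p>0$ the sum over all shells is bounded. Since $\rho_s$ increases and $\rho_s/s$ decreases, the last factor is at most $C\rho_s/\rho(z)$. This gives the bound $C/\rho(z)$ for $p>1$.

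For the term with $\chi$, write $\zeta=\cos\theta$ and $z=\cos\theta_0$. Then
\[
\frac{|\db\chi|}{|\zeta-z|}\,dA(\zeta)\leq CN\Big(\Big|\cot\frac{\theta+\theta_0}2\Big|+\Big|\cot\frac{\theta-\theta_0}2\Big|\Big)dA(\theta).
\]
Cover one period of the band $\frac12\leq N\im\theta\leq1$ by $O(N)$ squares of side $1/N$. A square at distance $j/N$ from $\pm\theta_0+2\pi\mathbb Z$ contributes at most $C\rho^{-3/4}(N^{-1}+(1+j)^{-1})$. The sum of $\rho^{-3/2}$ over the squares is bounded, so the Cauchy--Schwarz inequality gives the claim.

The limit $z\to\infty$ follows from the bound for the shells and the compact support of $\chi$. The last assertion follows from the tails of the same sums. For the half of a shell that surrounds $-1$, one uses that $d(z)$ can be replaced by $|z+1|$.
\end{proof}

We can now carry out one step.

\begin{lem}\label{lem:step}
For sufficiently small $\ep$, every admissible pair has an extension as in Proposition~\ref{prop:ext}, with even $\wt Z$. It has the following properties, in which $N$ and $\rho$ belong to the old pair.
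\begin{itemize}
\item[(a)] $u=1+O(\ep)$, $v=O(\ep/\rho)$, $\log|B|=O(\ep)$ and $\wt G(1)/G(1)=2+O(\ep)$.
\item[(b)] $|\wt Z\wt Q|\leq C\rho^{-2}$ on $\Sigma$.
\item[(c)] The function $\Phi=\log(\wt Z/Z^2)$ of $\theta$ is holomorphic for $|\im\theta|\leq3/(4N)$, and there $\Phi=2\ep\log\rho+O(\ep)$.
\end{itemize}
\end{lem}

\begin{proof}
By (i) we have $|P|\geq1$. On $\Sigma$, condition (iv) gives $|Q|^2=|ZQ/P|\leq K\rho^{-3/2}$. So \eqref{eq:Dest} holds, and $|Q/P|\leq C\rho^{-3/4}$ on $\Sigma$.

Next we bound the coefficients on $\La$. By \eqref{eq:boundary}, the function $\log|Pe^{-g}|$ is the Poisson integral of $\frac12\log D$ in the upper $\theta$-half-plane. With \eqref{eq:slow} and \eqref{eq:Dest}, this gives $|Pe^{-g}|\leq C\rho^\ep$ on $\La$. Let $Z_0\geq1$ be the value of $Z$ at $\re\theta$. Integrating (ii) vertically gives $|e^g|\leq C\rho^{\sqrt\ep}Z_0^{1/2}$. Since $\log Z=g(\theta)+g(-\theta)$, it also gives $|Z|\geq\rho^{-2\sqrt\ep}Z_0$. For small $\ep$ we conclude that
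\begin{equation}\label{eq:strip}
|ZP|\geq\rho^{-1/4}\qquad\text{and}\qquad|ZQ|=|Z^2/P|\geq c\rho^{-1/4}\qquad\text{on }\La .
\end{equation}

Define $\hD$ by reflection: $\hD(\xi)=D(\xi)$ for $\re\xi\leq0$ and $\hD(\xi)=D(-\bar\xi)$ for $\re\xi>0$. Then $\db\hD$ vanishes off $\overline\Sigma$, and \eqref{eq:Dest} gives
\[
\log\hD=2\ep\log\rho+O(\ep),\qquad|\db\hD|\leq C\ep\,m\rho^{1/4}.
\]
We use continuous functions with the norms $\|u\|=\sup|u|$ and $\|v\|_\rho=\sup\rho|v|$. By \eqref{eq:coeff}, the right-hand sides of \eqref{eq:system} are bounded, respectively, by
\[
C\ep\,m\rho^{-1/2}(\|u\|+\|v\|_\rho)+|\db\chi|\rho^{-3/4}\|v\|_\rho
\qquad\text{and}\qquad C\ep\,m\rho^{-5/4}(\|u\|+\|v\|_\rho).
\]
They are locally in $L^q$ for some $q>2$, so $L(u,v)$ is continuous. Lemma~\ref{lem:integrals} gives
\[
\|L_1(u,v)\|\leq C(\ep\|u\|+\|v\|_\rho),\qquad\|L_2(u,v)\|_\rho\leq C\ep(\|u\|+\|v\|_\rho).
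\]
Thus $L$ has norm $O(\sqrt\ep)$ with respect to $\|u\|+\ep^{-1/2}\|v\|_\rho$. So \eqref{eq:fixed} has a solution, and by the same two inequalities $\|v\|_\rho$ and $\|u-1\|$ are $O(\ep)$. Proposition~\ref{prop:ext} applies. The extension is unique, hence symmetric, and so $\wt Z$ is even.

We have $\wt Q(1)=u(1)+v(1)$ and $E(1)=2u(1)+v(1)$. To obtain our scaling, we divide $u$ and $v$ by $\wt Q(1)=1+O(\ep)$. This preserves their bounds as well as \eqref{eq:new} and \eqref{eq:B}. From \eqref{eq:coeff}, \eqref{eq:new} and \eqref{eq:strip} we get $|P\wt Q|\leq C/\rho$ on $\Sigma$ and
\begin{equation}\label{eq:ratio}
\frac{P\wt Q}{ZQ}=\hD\,\Big(u+\frac v{ZQ\hD}-(1-\chi)\frac v{ZP}\Big)=\hD\,(1+O(\ep))\qquad\text{on }\La .
\end{equation}
In particular, \eqref{eq:Dest} applies to the new pair with the old $N$. Hence $\log(\wt D/D)=O(\ep)$ on $I$, and \eqref{eq:B} gives $\log|B|=O(\ep)$ on $I$ and then in $\Om$. This proves (a) and (b).

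By \eqref{eq:B} and \eqref{eq:ratio}, $\wt Z$ has no zeros in $\La$, and $\re\Phi=2\ep\log\rho+O(\ep)$ for $|\im\theta|\leq1/N$. The Borel--Carath\'eodory inequality and \eqref{eq:slow} give $|\Phi'|\leq C\ep N$ for $|\im\theta|\leq3/(4N)$. Since $\Phi$ is real on $\R$, this proves (c).
\end{proof}

To preserve (i), we need $\Phi\geq0$ on $\R$. Part (c) gives this only for large $\rho$. For bounded $\rho$ we compute $\Phi$ to first order in $\ep$. Put
\[
\gamma(s)=\frac1s-\frac1{2-s}-\frac1{2+s}+\frac1{4-s}=\frac{16(1-s)}{s(4-s^2)(4-s)},
\]
which is positive for $0<s<1$. For integers $\nu\geq3$ and for $\nu=\infty$, define
\[
\Upsilon_\nu(t)=\frac4\nu\sum_{\substack{0<j<\nu\\ j\text{ even}}}\gamma\Big(\frac j\nu\Big)\Big(1-\cos\frac{jt}\nu\Big),\qquad
\Upsilon_\infty(t)=2\int_0^1\gamma(s)(1-\cos st)\,ds .
\]
Then $\Upsilon_\nu(t)/t^2$ is continuous and strictly positive for real $t$ with $|t|\leq\pi\nu/2$. For finite $\nu$, the term $j=2$ already shows this. We also put $\sigma_\nu(t)=\nu\sin(t/\nu)$ and $\sigma_\infty(t)=t$.

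\begin{lem}\label{lem:limit}
Consider a sequence of admissible pairs with $\ep\to0$ and $N\to\nu\in[3,\infty]$, and regard all functions as functions of $t=N\theta$. If $\nu$ is finite, then eventually $\nu=n+1$. Moreover, the following limits hold locally uniformly.
\begin{itemize}
\item[(a)] $|P|\to e^{\im t}$ for $\im t\geq0$, and $P\to e^{-it}$ for $\im t>0$.
\item[(b)] $Z\to1$ and $N^{-2\al}G\to\sin t/(\pi\sigma_\nu(t))$ in $\C$.
\item[(c)] $\Phi/\ep\to\Upsilon_\nu$ for $|\im t|<3/4$.
\end{itemize}
\end{lem}

\begin{proof}
The derivative $g'$ is bounded in the upper half-plane, so it is the Poisson integral of its boundary values. Hence (ii) gives $|g'+iN|\leq C\sqrt\ep\,N\log(2+|t|)$ there, and $g\to-it$. Since $g=-2\pi i(n+1)$ at $\theta=2\pi$, the statement about finite $\nu$ follows. In the same way, \eqref{eq:Dest} gives $\log|Pe^{-g}|=O(\ep\log(2+|t|))$. As $P$ is positive on the imaginary axis, this proves (a).

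By (ii), $Z\to1$ for $|\im t|<1$. The bound $|Z|=|Q/P||P|^2\leq|P|^2$ and Vitali's theorem extend this to $\C$. The function $M$ decreases on $[1,\infty)$, so $G=MP\leq G(1)P$ there. Also $|G(z)|\leq G(1+|z-1|)$ for all $z$, because the roots of $G$ lie in $I$. So $N^{-2\al}G$ is locally bounded. Where $\re\xi<0$ and $\im t>0$, we have
\[
2\pi\sqrt{z^2-1}\,hG=P/D-Q\ \longrightarrow\ e^{-it}-e^{it}
\]
and $N^{2\al}\sqrt{z^2-1}\,h\to-i\sigma_\nu(t)$. Vitali's theorem gives (b).

We prove (c) in two steps. First we show that $\Phi/\ep$ converges to a limit that depends only on $\nu$. We call such a limit universal.

By (a) and (b), at $t=iy$ we have $r\to1/(e^{2y}-1)$, and so $\kappa/\ep\to\pi(1-e^{-2y})$. By dominated convergence in \eqref{eq:logD}, the function $\ep^{-1}\log\hD$ and its first derivatives with respect to $\xi$ and $\bar\xi$ have universal limits. In \eqref{eq:new} we have $S\to1$, $\wt Q\to e^{2it}$ and $E\to2\cos t$. So the same argument gives a universal limit for $\ep^{-1}\log\wt D$ on $I$.

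Now we pass to the limit in the integrals in \eqref{eq:fixed}. For finite $\nu$ we integrate over $\zeta$. For $\nu=\infty$ we integrate over $N^2(\zeta-1)$ and discard the tails by the last assertion of Lemma~\ref{lem:integrals}. The bounds in the proof of Lemma~\ref{lem:step} justify the passage in both cases. The equation for $v$ shows that $v/\ep$ has a universal pointwise limit. The equation for $u$ then shows the same for $(u-1)/\ep$. This remains true after division by $u(1)+v(1)$.

On the real line, \eqref{eq:B} gives
\[
\log|B|=\log(\wt D/D)+\re\big(u-1+v/(Z\overline P)\big)+O(\ep^2).
\]
The boundary values of $1/P$ converge weak-$*$ to $e^{it}$, by (a) and $|1/P|\leq1$. So the bounded functions $\ep^{-1}\log|B|$ have a universal weak-$*$ limit on $\R$, and their Poisson integrals have a universal pointwise limit. By \eqref{eq:B} and \eqref{eq:ratio}, $\re\Phi/\ep$ has a universal limit for $0<\im t<1/2$. The functions $\Phi/\ep$ vanish at $0$ and are locally bounded for $|\im t|<3/4$. By Montel's theorem they converge to a universal limit.

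It remains to identify this limit, and for that we may choose the sequence. Let $\nu=n+1$ be fixed and $Z=1$, which is allowed by Lemma~\ref{lem:start}. Then $\wt Z=1+\ep Y+o(\ep)$, where $Y=\sum_{j<\nu}Y_j\cos j\theta$ is the limit to be found.

Consider a weight $(1-\ep\phi+o(\ep))\sin^2\theta\,d\theta$ on $[0,\pi]$, where $\phi=\sum\phi_j\cos j\theta$ and the error is measured in $L^1$. The orthogonality relations show that $\sin\theta$ times its orthogonal polynomial of degree $\nu-1$ is proportional to
\[
\sin\nu\theta+\frac\ep2\sum_{j=1}^{\nu-1}(\phi_j-\phi_{2\nu-j})\sin(\nu-j)\theta+o(\ep).
\]
So the root $\theta_k=k\pi/\nu$ moves by
\[
\frac\ep{2\nu}\sum_{j=1}^{\nu-1}(\phi_j-\phi_{2\nu-j})\sin j\theta_k+o(\ep).
\]
For $G$ we apply this with $\phi=\ell:=\log\sin^2\theta$. Here $\ell_j=-4/j$ for even $j>0$ and $\ell_j=0$ for odd $j$. For $\wt G$ we apply it with $\phi=\ell+Y$ and with $2\nu$ in place of $\nu$. Since $G$ divides $\wt G$, the two displacements agree at each $\theta_k$. Using $\sin(2\nu-j)\theta_k=-\sin j\theta_k$ and the invertibility of the matrix $(\sin j\theta_k)$, we obtain for $0<j<\nu$
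\[
2(\ell_j-\ell_{2\nu-j})=Y_j+\ell_j-\ell_{4\nu-j}-\ell_{2\nu-j}+\ell_{2\nu+j}.
\]
Thus $Y_j=-\frac4\nu\gamma(j/\nu)$ for even $j>0$ and $Y_j=0$ for odd $j$. Together with $Y(0)=0$, this proves (c) for finite $\nu$.

For $\nu=\infty$, take $Z=1$ and $N\to\infty$, and let $\ep\to0$ so fast that $\Phi/\ep-\Upsilon_N\to0$ uniformly on $\R$. The Riemann sums $\Upsilon_N$ converge to $\Upsilon_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The Patterson extension of the Gaussian rule with one node is the Gaussian rule with three nodes, so we may assume that $n\geq2$. By Lemmas~\ref{lem:start} and \ref{lem:step}, it suffices to show that for small $\ep$ the extension of every admissible pair is admissible.

We have $\wt g=2g+\Phi^+$. Cauchy's formula, applied to each exponential, gives
\[
(\Phi^+)'(\theta)=\frac1{2\pi i}\int_{\im s=-3/(4N)}\frac{\Phi(s)-\Phi(\theta)}{(s-\theta)^2}\,ds .
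\]
By Lemma~\ref{lem:step}(c) and \eqref{eq:slow}, the numerator is $O(\ep\log(2+N|s-\theta|))$. Hence $|(\Phi^+)'|\leq C\ep N$ for $|\im\theta|\leq2/(3N)$. In particular $\wt N/N=2+O(\ep)$. Since $\Phi$ has period $\pi$, Cauchy's estimate also gives
\begin{equation}\label{eq:lip}
|(\Phi^+)'(\theta)-(\Phi^+)'(0)|\leq C\ep N\min(1,N|\sin\theta|)\qquad\text{for }|\im\theta|\leq1/(2N).
\end{equation}

Suppose that there is a sequence of admissible pairs with $\ep\to0$ whose extensions are not admissible. After passing to a subsequence, Lemma~\ref{lem:limit} applies. We check that the extensions eventually satisfy all four conditions, which is a contradiction. By symmetry we need only consider $|\re\theta|\leq\pi/2$, where $t$ is bounded as soon as $\rho$ is.

(i) By Lemma~\ref{lem:step}(c), we have $\Phi\geq0$ at all real points where $\rho$ exceeds an absolute constant. At the remaining points, $\Phi/(\ep t^2)$ converges uniformly to $\Upsilon_\nu/t^2>0$, because $\Phi$ is even and vanishes at $0$. So eventually $\Phi\geq0$ on $\R$. Thus $\wt Z\geq Z^2\geq1$ on $I$, and $\wt N\geq2N$ by \eqref{eq:plus}.

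(ii) Put $\wt\rho=1+\wt N|\sin\theta|$. Since $\wt N\geq2N$, we have $\log(\wt\rho/\rho)\geq c\min(1,N|\sin\theta|)$. For $|\im\theta|\leq1/\wt N$ and small $\ep$, it follows from \eqref{eq:lip} that
\[
|\wt g'+i\wt N|\leq2\sqrt\ep\,N\log\rho+C\ep N\min(1,N|\sin\theta|)\leq\sqrt\ep\,\wt N\log\wt\rho .
\]

(iii) Lemmas~\ref{lem:step}(a) and \ref{lem:limit}(b) give $\wt N^{-2\al}\wt G(1)\to1/\pi$.

(iv) Where $\rho$ exceeds an absolute constant, this follows from Lemma~\ref{lem:step}(b) and $\wt\rho\leq3\rho$. On the rest of $\Sigma$, formulas \eqref{eq:new} and \eqref{eq:B} and Lemma~\ref{lem:limit} give, uniformly,
\[
|\wt Z\wt Q|=|ZQ|^2+o(1)=e^{-\wt N\im\theta}+o(1)\leq(K/2+o(1))\,\wt\rho^{-3/2}.\qedhere
\]
\end{proof}

\section{Nodes near the Endpoints}\label{sec:edge}

The number $N$ slightly more than doubles at each step. This accounts for the exponent in Theorem~\ref{thm:edge}.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
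The first positive zero of $\sin t/\sigma_\nu(t)$ is $\pi$, and it is simple. By Lemma~\ref{lem:limit}(b), for small $\ep$ the largest node of every admissible pair therefore has the form $\cos(t/N)$ with $3\leq t\leq4$. Hence $1-y_k\asymp N_k^{-2}$, where $N_k\to\infty$ is the value of $N$ for the $k$th rule.

By Lemma~\ref{lem:step}(c) and Cauchy's estimate, $|\Phi|/(\ep t^2)\leq C\log(2+|t|)/(1+t^2)$ on $\R$. So \eqref{eq:plus}, Lemma~\ref{lem:limit}(c) and dominated convergence show that, as $\ep\to0$ and $N\to\infty$,
\[
\frac1\ep\Big(\frac{\wt N}N-2\Big)\ \longrightarrow\ \frac1{2\pi}\int_\R\frac{\Upsilon_\infty(t)}{t^2}\,dt=\int_0^1s\,\gamma(s)\,ds=2\log\frac43 .
\]
Thus every limit point of $(\log N_k)/k$ is $\log2+\ep\log(4/3)+o(\ep)$. Since $(\log n_k)/k\to\log2$, the claim follows.
\end{proof}

\begin{rem}
The condition $\la<1$ is essential for our proof. For $\la>1$ the first order term $\ep\Upsilon_\nu$ is negative, so $Z$ is smaller inside $I$ than at the endpoints, and squaring amplifies the difference. We expect that Patterson sequences then terminate, but we have not proved this.
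\end{rem}

The weight that Patterson considered lies on the favorable side of $\la=1$, but our estimates require $\ep$ to be small and do not reach it.

\begin{problem}
Does Theorem~\ref{thm:main}(b) hold for all $1/2\leq\la<1$?
\end{problem}

\end{document}
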